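# A Short Proof of the $\mathcal H_2$ Formula for Homogeneous Power Grids with Common Inertia Noise, and a Counterexample for Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuating inertia enters the linearized swing equation as multiplicative noise. For a connected, grounded network with uniform inertia, damping and noise intensity, Guo and Summers gave a closed-form expression for the resulting $\mathcal H_2$ norm. In this paper, we derive that expression from two matrix products and one trace, by testing the generalized Lyapunov equation against an explicit block-diagonal matrix. The theorem needs one correction. It was stated for independent inertia noise at the buses, but the equation solved in its proof describes one noise process common to all buses. For common noise, we prove the formula for every topology and all positive definite output weights, throughout the mean-square stable range. For independent noise of nonzero intensity, we show that within this range it holds for all weights only if every line ends at the grounded bus. A three-bus counterexample can be checked by hand.

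## I. Introduction

As inverter-based sources take over from synchronous machines, the inertia of a power grid becomes smaller and more variable. Both effects can degrade frequency stability [2], [3]. Closed-form performance metrics are useful here because they show how the degradation depends on the network and its parameters.

For constant inertia and additive disturbances, the $\mathcal H_2$ norm of the swing equation is well understood [4]–[6]. In particular, Poolla, Bolognani and Dörfler [6] obtain formulas and bounds by combining traces of the blocks of the observability Lyapunov equation. Wang et al. [7] compute the stationary covariance under a uniform disturbance-damping ratio and find that phases and frequencies are uncorrelated. Multiplicative noise has been analyzed for single oscillators [8], and for general linear systems through generalized Lyapunov equations [9], [10] and loop gains [11].

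Guo and Summers [1] brought these subjects together by modelling inertia variations as multiplicative noise. Their main result [1, Theorem 1] is a formula for the $\mathcal H_2$ norm of a homogeneous grid. Their proof, the only one we know of, expands the Lyapunov equation into blocks, then rescales and combines two block equations. This leaves a term containing an unknown off-diagonal block, which is removed by a commutation argument based on a Neumann series. The first step also changes the model, since the expanded equation is that of common rather than independent noise.

In this paper, we give a shorter proof and determine the scope of the formula. For homogeneous, connected, grounded networks, the contributions are the following:

- We prove the formula for common noise, that is, for exactly the equation solved in [1], with no further restriction on the network or the weights. No block of the Gramian has to be eliminated. The matrix inverted in the formula is shown to be positive definite whenever the Gramian is finite.
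- We identify the test matrix that yields the formula as the stationary covariance, up to scale. This also gives the stability threshold of [1, Corollary 1] for common noise.
- We show that the theorem as printed, with independent noise, is false in general, so it cannot be proved in that form. We characterize the cases where it holds for all weights. Under a degree condition that ensures stability, we also give two-sided bounds, which coincide when the ungrounded buses have equal weighted degrees.

Section II describes the two noise models. Section III states the results, Section IV presents the counterexample, and Section V concludes. The Appendix opens with the proof of the main theorem, which uses none of our other results.

## II. Problem formulation

### A. System modelling

Consider a connected Kron-reduced network with one grounded bus and $N$ other buses. Its grounded susceptance Laplacian $L\in\mathbf R^{N\times N}$ is symmetric positive definite, and $L_{ii}$ is the weighted degree of bus $i$. Every bus has nominal inertia $m>0$ and damping $\beta>0$. Without disturbances, the phase and frequency deviations obey

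$$\dot\theta=\omega,\qquad m\dot\omega=-L\theta-\beta\omega. \tag{1}$$

Let $x=[\theta^\top,\omega^\top]^\top$ and $F=[L,\ \beta I]$. Let $R_i=e_ie_i^\top$, where $e_i$ is the $i$th coordinate vector. We write $\Delta(S)=\sum_iR_iSR_i$ for the diagonal part of an $N\times N$ matrix $S$.

### B. Frequency dynamics with independent or common inertia noise

Perturbing each inverse inertia by white noise of intensity $s\ge0$, and adding power disturbances, gives the Itô system $\Sigma$:

$$dx=A_0x\,dt+\sqrt s\sum_{i=1}^NA_ix\,dw_i+B\,dW,\qquad y=Cx, \tag{2}$$

where

$$A_0=\begin{bmatrix}0&I\\-\frac1mL&-\frac\beta mI\end{bmatrix},\quad A_i=\begin{bmatrix}0&0\\-R_iL&-\beta R_i\end{bmatrix},\quad B=\begin{bmatrix}0\\ \eta I\end{bmatrix},\quad C=\begin{bmatrix}J^{1/2}&0\\0&K^{1/2}\end{bmatrix}.$$

Here $\eta>0$, each $w_i$ is a standard Wiener process, and $W$ is a standard $N$-dimensional Wiener process independent of the $w_i$. We distinguish two models.

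*1) Independent noise:* The processes $w_1,\dots,w_N$ are independent.

*2) Common noise:* The processes coincide, $w_1=\dots=w_N$. There is then a single noise matrix

$$A=\sum_iA_i=\begin{bmatrix}0&0\\-L&-\beta I\end{bmatrix}.$$

Our $m,s,L$ are the $\hat M,\hat\sigma^2,\tilde L_B$ of [1]. The prefactor $1/\hat M^2$ in [1] corresponds to $\eta=1/m$, a choice made implicitly in [1, eq. (13)]. We keep $\eta$ general.

## III. Performance metric and stability

### A. Generalized Lyapunov equations

Let $\Phi(t)$ be the fundamental matrix of (2) without additive noise. The observability Gramian is $Q=\int_0^\infty\mathbb E[\Phi^\top C^\top C\Phi]\,dt$. Writing $Q_2$ for its lower right block, the squared $\mathcal H_2$ norm is

$$\|\Sigma\|_{\mathcal H_2}^2=\operatorname{Tr}(B^\top QB)=\eta^2\operatorname{Tr}Q_2. \tag{3}$$

We start from the same standard fact as [1]: a finite Gramian is a positive semidefinite solution of the generalized Lyapunov equation [10]. For the two models, this equation is

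$$A_0^\top Q+QA_0+s\sum_iA_i^\top QA_i=-C^\top C\qquad\text{(independent)}, \tag{4}$$

$$A_0^\top Q+QA_0+sA^\top QA=-C^\top C\qquad\text{(common)}. \tag{5}$$

**Remark 1: [The equation solved in the original proof].** The noise term of (4) equals $sF^\top\Delta(Q_2)F$, while that of (5) equals

$$sF^\top Q_2F=s\begin{bmatrix}LQ_2L&\beta LQ_2\\ \beta Q_2L&\beta^2Q_2\end{bmatrix}.$$

The proof in [1] begins with (4), but its expansion [1, eq. (14)] contains the matrix just displayed. From that line on, it is a proof about (5).

The adjoints of the left sides of (4) and (5) act on symmetric matrices by

$$\mathcal L_{\rm ind}(X)=A_0X+XA_0^\top+s\sum_iA_iXA_i^\top,\qquad \mathcal L_{\rm com}(X)=A_0X+XA_0^\top+sAXA^\top.$$

We write $\mathcal L$ for either one. By Itô's formula, $\mathbb E[\Phi(t)X\Phi(t)^\top]=e^{t\mathcal L}(X)$, and $S(t)=\mathbb E[x(t)x(t)^\top]$ satisfies $\dot S=\mathcal L(S)+BB^\top$.

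**Definition 1: [Mean-square stability].** System (2) is mean-square stable if $\limsup_{t\to\infty}\mathbb E\|x(t)\|^2$ has a finite bound independent of $x(0)\in\mathbf R^{2N}$.

### B. Common inertia noise

Define

$$P=\Big(\frac{2\beta}{m}-s\beta^2\Big)I-smL. \tag{6}$$

**Theorem 1: [The Guo–Summers formula, for common noise].** Consider (2) with common noise and $J,K\succ0$. If the Gramian is finite, then $P\succ0$ and

$$\|\Sigma\|_{\mathcal H_2}^2=\eta^2\operatorname{Tr}\big[P^{-1}(mJL^{-1}+K)\big]. \tag{7}$$

*Proof:* See the Appendix.

To decide when the Gramian is finite, we use a version of the classical Lyapunov criterion [9], [10]. It plays no part in the proof of Theorem 1.

**Lemma 1: [Stability certificate].** In either model, $G=\int_0^1e^{t\mathcal L}(BB^\top)\,dt$ is positive definite. If $\mathcal L(X)\preceq-BB^\top$ for some $X\succ0$, then $e^{t\mathcal L}\to0$ exponentially. In that case $\mathcal L$ is invertible, the Gramian is finite for every output matrix, and $S(t)\to-\mathcal L^{-1}(BB^\top)$.

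*Proof:* See the Appendix.

**Corollary 1: [Stability threshold and stationary covariance].** For common noise and $J,K\succ0$, the following are equivalent:

(i) $P\succ0$, that is,

$$s<\frac{2\beta}{m\,[\beta^2+m\lambda_{\max}(L)]}; \tag{8}$$

(ii) the system is mean-square stable;

(iii) the Gramian is finite.

When they hold, $S(t)\to\eta^2\operatorname{diag}(mL^{-1}P^{-1},P^{-1})$.

*Proof:* Assume (i), and let $X$ be the stated limit. Then $X\succ0$, and identity (11) in the Appendix gives $\mathcal L_{\rm com}(X)=-BB^\top$. Lemma 1 yields $S(t)\to X$, and hence (ii).

Assume (ii) and take $x(0)=0$. Then $S(t)=\int_0^te^{r\mathcal L}(BB^\top)\,dr$ is nondecreasing and bounded, so it has a limit $X\succeq G\succ0$. Its derivative tends to $\mathcal L_{\rm com}(X)+BB^\top$, which must therefore vanish. Lemma 1 yields (iii).

Finally, (iii) implies (i) by Theorem 1. ∎

**Remark 2: [Semidefinite weights].** Under (8), the common-noise Gramian is finite for every output. The proof of Theorem 1 uses definiteness of $J$ and $K$ only to obtain $P\succ0$. So under (8), formula (7) also holds for $J,K\succeq0$. This covers the phase cohesiveness output ($K=0$) and the frequency output ($J=0$) of [1].

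### C. Independent inertia noise

**Theorem 2: [Independent noise].** Consider (2) with independent noise, and let $p_i=P_{ii}=2\beta/m-s(\beta^2+mL_{ii})$.

(a) If every $p_i$ is positive, the system is mean-square stable, its Gramian is finite, and for all $J,K\succ0$,

$$\frac{\eta^2\operatorname{Tr}(mJL^{-1}+K)}{\max_ip_i}\le\|\Sigma\|_{\mathcal H_2}^2\le\frac{\eta^2\operatorname{Tr}(mJL^{-1}+K)}{\min_ip_i}. \tag{9}$$

The two bounds coincide when all $L_{ii}$ are equal.

(b) Formula (7) holds for all $J,K\succ0$ if and only if $P$ is positive definite and diagonal. Equivalently, (8) holds and either $s=0$ or every line ends at the grounded bus.

*Proof:* See the Appendix.

Since $P\succ0$ implies $p_i>0$, condition (8) remains sufficient for stability under independent noise. Section IV shows that it is not necessary.

## IV. Numerical results

Consider three buses joined in a triangle by lines of unit susceptance, with one bus grounded. Take

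$$L=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad m=\beta=\eta=1,\qquad J=L,\qquad K=I.$$

With independent noise, these data satisfy the hypotheses of [1, Theorem 1]. The eigenvalues of $P$ are $2-2s$ and $2-4s$, and $p_1=p_2=2-3s$. By the results of Section III, the squared norm is

$$\frac1{1-s}+\frac1{1-2s}\quad\text{(common, } s<\tfrac12),\qquad\qquad \frac4{2-3s}\quad\text{(independent, } s<\tfrac23).$$

**Table I.** Exact squared $\mathcal H_2$ norms for the triangle.

| $s$ | $0$ | $1/4$ | $2/5$ | $1/2$ | $3/5$ |
|---|---|---|---|---|---|
| Common noise, formula (7) | $2$ | $10/3$ | $20/3$ | unstable | unstable |
| Independent noise | $2$ | $16/5$ | $5$ | $8$ | $20$ |

The discrepancy at $s=1/4$ can be checked directly. The matrix

$$Q=\begin{bmatrix}\frac12I+L+\frac15L^2&\frac12I+\frac15L\\[2pt] \frac12I+\frac15L&\frac65I+\frac15L\end{bmatrix}$$

has $\Delta(Q_2)=\frac85I$, so the noise term of (4) is $\frac25F^\top F$. Moreover,

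$$A_0^\top Q+QA_0=-\operatorname{diag}(L,I)-\tfrac25F^\top F.$$

Thus $Q$ solves (4), and the solution is unique because $\mathcal L_{\rm ind}$ is invertible (see the proof of Theorem 2(a)). It gives $\operatorname{Tr}Q_2=16/5$, whereas (7) gives $10/3$. The last two columns of Table I show that the "only if" part of [1, Corollary 1] also fails for independent noise.

## V. Conclusion and outlooks

For a homogeneous grid with common inertia noise, one block-diagonal test matrix yields the Guo–Summers formula on the whole stable range. Together with a standard Lyapunov criterion, it also yields the stationary covariance and the stability threshold. For independent noise the formula is false in general, and the same computation gives bounds in terms of weighted degrees. Natural further questions concern 1) partially correlated inertia noise and 2) non-uniform inertia and damping.

## Appendix

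*Proof (of Theorem 1).* For a symmetric matrix $Z$ that commutes with $L$, define the symmetric matrix

$$X_Z=\operatorname{diag}(mL^{-1}Z,\ Z).$$

Multiplying out,

$$A_0X_Z=\begin{bmatrix}0&Z\\-Z&-\frac\beta mZ\end{bmatrix},\qquad AX_ZA^\top=\begin{bmatrix}0&0\\0&(mL+\beta^2I)Z\end{bmatrix}. \tag{10}$$

The off-diagonal blocks cancel when the first matrix is added to its transpose, so

$$A_0X_Z+X_ZA_0^\top+sAX_ZA^\top=-\operatorname{diag}(0,PZ). \tag{11}$$

Multiply (5) by $X_Z$ and take the trace. By cyclicity and (11),

$$\operatorname{Tr}(Q_2PZ)=\operatorname{Tr}\big[(mJL^{-1}+K)Z\big]. \tag{12}$$

If $Lu=\lambda u$ with $u\neq0$, then $Pu=pu$ for some $p$, and $Z=uu^\top$ gives $p\,u^\top Q_2u=\frac m\lambda u^\top Ju+u^\top Ku>0$. Since $Q_2\succeq0$, we get $p>0$, and so $P\succ0$. Now $Z=P^{-1}$ in (12), together with (3), gives (7). ∎

**Remark 3: [Origin of the test matrix].** The form of $X_Z$ expresses classical equipartition: each mode has equal mean potential and kinetic energy. For $s=0$, a multiple of $X_I$ is the familiar additive-noise covariance (compare [7]). Pairing a Lyapunov equation with its adjoint is also standard. The block manipulations of [6] and [1] can be viewed as computing such a pairing piece by piece. Our observation is identity (11), which shows that the equipartition form survives common inertia noise and replaces those manipulations.

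*Proof (of Lemma 1).* We have $\mathbb E\Phi(t)=e^{A_0t}$, and a second moment dominates the outer product of the mean. Hence

$$G\succeq\int_0^1e^{A_0t}BB^\top e^{A_0^\top t}\,dt\succ0,$$

where the last inequality holds because $[B,\ A_0B]$ is invertible. The map $e^{t\mathcal L}:Y\mapsto\mathbb E[\Phi Y\Phi^\top]$ preserves the semidefinite order, so

$$X-e^{\mathcal L}(X)=-\int_0^1e^{t\mathcal L}\big(\mathcal L(X)\big)\,dt\succeq G\succ0.$$

Thus $e^{\mathcal L}(X)\preceq\rho X$ for some $\rho\in(0,1)$. Any symmetric $Y$ lies between $-cX$ and $cX$ for some $c>0$, and then $e^{n\mathcal L}(Y)$ lies between $-c\rho^nX$ and $c\rho^nX$. This proves exponential decay, and so $\mathcal L$ is invertible. The other claims follow from $\operatorname{Tr}Q=\int_0^\infty\operatorname{Tr}[C^\top C\,e^{t\mathcal L}(I)]\,dt$ and $\dot S=\mathcal L(S)+BB^\top$. ∎

*Proof (of Theorem 2).* Passing from $AX_ZA^\top$ to $\sum_iA_iX_ZA_i^\top$ replaces the lower right block by its diagonal part. Therefore (10) gives

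$$\mathcal L_{\rm ind}(X_Z)=-\operatorname{diag}\Big(0,\ \Delta(PZ)+\frac{2\beta}m\big(Z-\Delta(Z)\big)\Big). \tag{13}$$

When the Gramian is finite, multiplying (4) by a symmetric $X$ and taking the trace gives

$$-\operatorname{Tr}[Q\,\mathcal L_{\rm ind}(X)]=\operatorname{Tr}(C^\top CX). \tag{14}$$

(a) By (13), $\mathcal L_{\rm ind}(X_I)=-\operatorname{diag}(0,\Delta(P))$. Lemma 1 therefore applies to a large multiple of $X_I$. It follows that the system is mean-square stable, $\mathcal L_{\rm ind}$ is invertible and $Q$ is finite. With $X=X_I$, (14) reads

$$\sum_ip_i(Q_2)_{ii}=\operatorname{Tr}(mJL^{-1}+K).$$

Since $(Q_2)_{ii}\ge0$, bounding each $p_i$ by the smallest and the largest gives (9). This last step follows the one used for non-uniform damping in [6, Theorem 2].

(b) If $P$ is positive definite and diagonal, then $Q$ is finite by (a), and (13) gives $\mathcal L_{\rm ind}(X_{P^{-1}})=-\operatorname{diag}(0,I)$. Now (14) gives (7).

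Conversely, suppose (7) holds for all $J,K\succ0$. Then $P$ is invertible. If $P$ had a negative eigenvalue with eigenvector $u$, the weights $J=\varepsilon I$ and $K=uu^\top+\varepsilon I$ would make (7) negative for small $\varepsilon>0$. Hence $P\succ0$, and (a) applies.

Let $X$, with blocks $X_{jk}$, be the symmetric solution of $\mathcal L_{\rm ind}(X)=-\operatorname{diag}(0,I)$. By (14),

$$\operatorname{Tr}Q_2=\operatorname{Tr}(JX_{11})+\operatorname{Tr}(KX_{22}).$$

This agrees with (7) on an open set of symmetric pairs $(J,K)$, so $X_{11}=mL^{-1}P^{-1}$ and $X_{22}=P^{-1}$. The upper right block of the equation for $X$ is

$$X_{22}-\tfrac1mX_{11}L-\tfrac\beta mX_{12}=0,$$

which forces $X_{12}=0$. Thus $X=X_{P^{-1}}$, and (13) gives $P^{-1}=\Delta(P^{-1})$. So $P$ is diagonal. By (6), this means that $s=0$ or $L$ is diagonal, and $L$ is diagonal exactly when no line joins two ungrounded buses. ∎

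## References

Equation and theorem numbers for [1] and [6] refer to the arXiv versions.

[1] Y. Guo and T. H. Summers, "A performance and stability analysis of low-inertia power grids with stochastic system inertia," in *American Control Conference*, 2019. Extended version: arXiv:1903.00635.

[2] A. Ulbig, T. S. Borsche, and G. Andersson, "Impact of low rotational inertia on power system stability and operation," *IFAC Proceedings Volumes*, vol. 47, no. 3, pp. 7290–7297, 2014.

[3] A. Kasis, S. Timotheou, and M. Polycarpou, "On the stability properties of power networks with time-varying inertia," arXiv:2301.09202, 2023.

[4] E. Tegling, B. Bamieh, and D. F. Gayme, "The price of synchrony: Evaluating the resistive losses in synchronizing power networks," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, pp. 254–266, 2015.

[5] M. Pirani, J. W. Simpson-Porco, and B. Fidan, "System-theoretic performance metrics for low-inertia stability of power networks," in *56th IEEE Conference on Decision and Control*, pp. 5106–5111, 2017.

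[6] B. K. Poolla, S. Bolognani, and F. Dörfler, "Optimal placement of virtual inertia in power grids," *IEEE Transactions on Automatic Control*, vol. 62, no. 12, pp. 6209–6220, 2017. arXiv:1510.01497.

[7] Z. Wang, K. Xi, A. Cheng, H. X. Lin, A. C. M. Ran, J. H. van Schuppen, and C. Zhang, "Synchronization of power systems under stochastic disturbances," arXiv:2108.04667, 2021.

[8] V. Méndez, W. Horsthemke, P. Mestres, and D. Campos, "Instabilities of the harmonic oscillator with fluctuating damping," *Physical Review E*, vol. 84, 041137, 2011.

[9] D. Kleinman, "On the stability of linear stochastic systems," *IEEE Transactions on Automatic Control*, vol. 14, no. 4, pp. 429–430, 1969.

[10] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[11] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.
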